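# Nothing to Learn: How Many Projection Hashes It Takes to Memorize High-Dimensional Gaussian Keys

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Projection Hash Bloom Filter hashes a key by projecting it onto vectors selected from the data. Its analysis assumes that keys and non-keys are far apart. We ask what it can do when they have the same distribution. Take $n$ standard Gaussian keys in dimension $d\to\infty$, with $d^{1+c}\le n\le d^{1/c}$, and allow $\delta\le d^{c/2}$ equal bins per hash function, for a fixed $0<c\le 1/2$. We prove that the least number of hash functions reaching a fixed false positive rate $\varepsilon$ is

$$(1+o(1))\,\frac{n\ln(1/\varepsilon)}{d\,\ln\left(\sqrt{\ln n}+\delta/\sqrt{\ln n}\right)}.$$

We also find the sharp answer when the rate is measured on a given set of $\Theta(n)$ non-keys, and when the vectors must come from $s\ge\exp(\delta\ln^2n)$ random samples per hash function. As a consequence, in the same range of $n$, an intersection of halfspaces memorizes randomly labelled Gaussian points at exactly $(\frac12+o(1))\log_2\ln n$ bits per weight. Our constructions do not run in polynomial time.

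## 1 INTRODUCTION

Learned Bloom filters [15, 16] save space when keys look different from non-keys. The Projection Hash Bloom Filter (PHBF) of Bhattacharya, Gudesa, Bagchi and Bedathur [4] does this with no separate classifier and no backup filter. It selects $k$ out of $sk$ random unit vectors, cuts each projection into $\delta$ bins, and records which bins hold a key. Its false positive rate (FPR) is bounded in [4] when the means of the keys and non-keys are at a distance $\ell$ that grows with $n$.

When the data has no pattern, a filter with a backup can fall back on ordinary hashing. A PHBF cannot. *How many hash functions does it need when $\ell=0$?* There are two places where it could store the keys.

- **The bit array.** With a few dozen bins per projection, the bins that a query is likely to hit are all occupied.
- **The vectors.** These contain $kd$ real numbers. Classical counting [8] allows each number to carry about $\ln(n/d)$ nats. Passing a thin empty bin through $d$ known non-keys at a time, in the manner of Baum [3], stores only $O(1)$ nats per number and needs very fine bins.

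We show that for Gaussian data, in the range stated in the abstract, each coordinate carries $(1+o(1))\ln(\sqrt{\ln n}+\delta/\sqrt{\ln n})$ nats. This is unbounded even when there is only one bin.

### 1.1 Contributions

All results concern standard Gaussian data with $d\to\infty$, $d^{1+c}\le n\le d^{1/c}$ and $\delta\le d^{c/2}$.

1. We give a sequential rule for selecting the vectors. The selected vectors fit the labels, yet they are close in total variation to vectors drawn independently of the unlabelled points (Section 3).
2. We determine the optimal $k$, including its leading constant, as a function of $\delta$ and $s$. We assume that $\ln s\ge\delta\ln^2n$ or that the vectors are unrestricted. The lower bound applies to every selection rule (Theorem 4.1).
3. We determine how many halfspaces are needed to enclose $n$ Gaussian points while excluding $\Theta(n)$ others, or while enclosing Gaussian measure at most a fixed $\varepsilon$ (Corollary 4.2).

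## 2 RELATED WORK

The counting bound for membership filters is due to Carter et al. [7]. Recent space bounds include a rate-distortion theorem for membership testing [13] and an isoperimetric bound for similarity filters on the sphere [5]. These count bits, so they do not limit a filter made of real vectors.

The closest result is on the negative spherical perceptron. Montanari, Zhong and Zhou [18] study a single halfspace containing $n$ Gaussian points. They let $n,d\to\infty$ at a fixed ratio and then let the ratio grow. In our terms, their threshold says that the largest excluded measure is asymptotic to $\frac{d}{2n}\ln\ln(n/d)$. The double logarithm for one halfspace is therefore theirs. Their result does not say whether many such halfspaces can exclude different regions, or how many are needed to remove a prescribed set of points. Those are the questions answered here.

Intersections of $k$ halfspaces have VC dimension $\Theta(dk\log k)$ for $d\ge4$ [9]. Corollary 4.2 shows that on Gaussian points the capacity has $\log\log k$ in place of $\log k$. Baum [3] fits $N$ points with $O(N/d)$ threshold units, but his output unit is not an intersection. Growing capacity per weight has been predicted for committee and parity machines by the replica method [17]. We know of no earlier proof of the sharp capacity of a growing intersection of halfspaces. Approximating a given convex set in Gaussian measure [11] is a different problem, since it allows error on both sides.

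Our proof borrows several ideas:

- comparison with a planted model [1];
- selection in proportion to likelihood, as in soft covering [10];
- reweighting to repair a second moment [2, 18];
- matching moments with a small polynomial correction on an interval [12].

Our sequence of label distributions also resembles stochastic localization [14]. The main work is to make the error of one round so small that polynomially many rounds can be chained, each at the full capacity of its vector.

## 3 PROPOSED METHOD

### 3.1 The Filter and the Data

We use plain projections $\langle w,z\rangle$, as in the analysis of [4, Section 4]. A *partition* consists of a unit vector $w$ and $\delta$ consecutive bins of equal width that cover the projections of the key set $X$. The builder chooses the offset and the width. The partition accepts $z$ if $\langle w,z\rangle$ lies in a bin that contains the projection of a key. A PHBF accepts $z$ if all its $k$ partitions do.

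With *sampling factor* $s$, the vectors must be among the first $sk$ terms of a sequence of uniform unit vectors, independent of each other and of the data. We write $s=\infty$ when the vectors are unrestricted.

Fix $0<c\le1/2$. Throughout, $d\to\infty$ and

$$d^{1+c}\le n\le d^{1/c},\qquad 1\le\delta\le d^{c/2},\qquad \ln s\ge\delta\ln^2n. \tag{A}$$

The keys, and the non-keys $Y$ when they are given, are independent standard Gaussian points in $\mathbb R^d$. Constants hidden in $O$, $\Omega$ and $\lesssim$ may depend on the fixed parameters. "With high probability" means with probability $1-o(1)$.

**Table 1: Notation**

| Notation | Definition |
|---|---|
| $\gamma$; $\phi$, $\Phi$ | Standard Gaussian measure; its density and distribution function on $\mathbb R$ |
| $T_w$ | $\{z:\langle w,z\rangle\in T\}$, for $T\subseteq\mathbb R$ |
| $\kappa,\ \rho,\ \Lambda$ | $\sqrt{\ln n}$, $\ \kappa+\delta/\kappa$, $\ \ln\rho$ |
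| $M$ | $\min\{\ln s,\ d\Lambda\}$ |
| $N$, $\alpha$ | Number of keys and non-keys together; fixed limit of $n/N$, in $(0,1)$ |
| $H$ | Binary entropy in nats |
| $J(\theta)$ | $H(\alpha)-\theta H(\alpha/\theta)=\int_\theta^1\ln\frac{u}{u-\alpha}\,du$, for $\alpha\le\theta\le1$ |

### 3.2 Selecting the Vectors

We describe the rule for points $z_1,\dots,z_N$ with independent labels $\xi_i$, where $\xi_i=1$ marks a key and has probability $\alpha$. Fix a target fraction $\theta\in[\alpha,1)$ of accepted points and a slack $0<\eta<1/12$. When $\theta=\alpha$ we assume $s=\infty$.

Let $\mu$ be $\gamma$ conditioned on the shell $\big|\,\|z\|-\sqrt d\,\big|\le3\kappa$. The shell misses measure at most $n^{-4}$, so we may draw the points from $\mu$. For $z$ in the shell and uniform $w$, the density of $\langle w,z\rangle$ is proportional to $(1-u^2/\|z\|^2)^{(d-3)/2}$. It equals $(1+O(d^{-1/3}))\phi(u)$ on $[-4\kappa,4\kappa]$, and it gives mass at most $n^{-7}$ to the rest of the line.

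**The schedule.** Start with $\theta_0=1$ and write $\beta_t=\alpha/\theta_t$. Round $t$ takes place if $\theta_{t-1}>\theta$ and $1-\beta_{t-1}\ge\kappa^{-8}$. It uses

$$p_t=\frac{(1-3\eta)M}{N\theta_{t-1}\ln\frac1{1-\beta_{t-1}}},\qquad \theta_t=\theta_{t-1}(1-p_t). \tag{1}$$

Call the round *late* if $1-\beta_{t-1}<\Lambda^{-2}$. For large $d$ this happens only when $\theta=\alpha$. Within a late round, $\delta,\rho,\Lambda$ and $M$ take their values for $\delta=1$. This is allowed because subdividing a bin only shrinks the accepted set.

The denominator in (1) lies between $\alpha N$ and $8N\ln\kappa$, and $M\ge\ln^2n$. Hence

$$\frac1n\le p_t\le\frac{M}{\alpha N}\lesssim d^{-c}\ln d,\qquad \sum_tp_t\le\ln\frac1\alpha. \tag{2}$$

In particular there are $O(n)$ rounds.

**The gap.** Round $t$ tries to leave an interval $R=R^{(t)}$ free of keys. Put

$$R=[\tau,4\kappa]\ \text{ if }\delta\le\kappa^2,\qquad R=[\tau,\tau+9\kappa/\delta)\ \text{ if }\delta>\kappa^2,$$

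with $\tau>0$ chosen so that $\gamma(R)=p_t$. By (A) and (2), $\tau$ exists and $\Omega(\kappa)\le\tau\le2\kappa$.

In the first case the bins cover $[-4\kappa,\tau)$. In the second they cover $[-4\kappa,4\kappa]$, and $R$ is one of them. If all keys project into $[-4\kappa,4\kappa]\setminus R$, this is a valid partition that rejects $R_w$.

**The correction.** Fix an even integer $D\ge3+4/c$. For $z$ in the shell and $u=\langle w,z\rangle$, define

$$\psi_t(w,z)=\mathbf 1_R(u)-g_{\|z\|}(u)\,\mathbf 1_{[-1,1]}(u).$$

Here $g_{\|z\|}$ is the polynomial of degree less than $D$ for which

$$\mathbb E_w\big[\psi_t(w,z)\langle w,z\rangle^j\big]=0\qquad(0\le j<D). \tag{3}$$

The density of $u$ is bounded below on $[-1,1]$, so the Gram matrix of this linear system has a bounded inverse. Thus $g_{\|z\|}$ exists, $\psi_t=1$ on $R_w$, and $|\psi_t|\lesssim p_t\kappa^D$ elsewhere.

**The selection.** The rule maintains a function $\pi_t(z)$. It should be read as the probability that a point at $z$ is a key, given the vectors selected so far.

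> **Algorithm 1: Sequential selection**
>
> Set $\pi_0\equiv\alpha$. In each round $t$:
>
> 1. Put $r=\pi_{t-1}/(1-\pi_{t-1})$ and
> $$L(w)=\prod_{i:\,\xi_i=1}\big(1-\psi_t(w,z_i)\big)\prod_{i:\,\xi_i=0}\big(1+r(z_i)\psi_t(w,z_i)\big).$$
> 2. Take $\lfloor e^M\rfloor\le s$ fresh random unit vectors. Select $w_t$ among them with probability proportional to $L$, or uniformly if all weights vanish.
> 3. Set $\pi_t(z)=\min\{\pi_{t-1}(z)(1-\psi_t(w_t,z)),\ \beta_t+d^{-c/4}\}$.

The weight $L(w)$ is a likelihood ratio. It compares labels drawn with probabilities $\pi_{t-1}(1-\psi_t(w,\cdot))$ to labels drawn with probabilities $\pi_{t-1}$. All these probabilities lie in $[0,1)$, and

$$0\le r\le B:=2/(1-\beta_{t-1}).$$

## 4 THEORETICAL BOUNDS ON THE NUMBER OF HASH FUNCTIONS

**Theorem 4.1.** *Assume (A) and fix $\varepsilon\in(0,1)$. The following hold with high probability.*

1. *The least $k$ for which some PHBF for $X$ accepts a set of Gaussian measure at most $\varepsilon$ is*
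$$(1+o(1))\,\frac{n\ln(1/\varepsilon)}{\min\{\ln s,\ d\ln(\kappa+\delta/\kappa)\}}.$$
2. *Let $|Y|=N-n$ with $n/N\to\alpha\in(0,1)$, and put $\theta=\alpha+\varepsilon(1-\alpha)$. The least $k$ for which some PHBF for $X$ accepts at most $\varepsilon|Y|$ points of $Y$ is $(1+o(1))NJ(\theta)/M$. If $s=\infty$, this also holds for $\varepsilon=0$.*

**Corollary 4.2.** *Let $d^{1+c}\le n\le d^{1/c}$, let $n/N\to\alpha\in(0,1)$, and fix $\varepsilon\in(0,1)$. With high probability, the least number of halfspaces whose intersection contains $X$ and misses $Y$ is*

$$(2+o(1))\,\frac{N\,H(\alpha)}{d\ln\ln n}.$$

*The least number whose intersection contains $X$ and has Gaussian measure at most $\varepsilon$ is $(2+o(1))\,n\ln(1/\varepsilon)/(d\ln\ln n)$.*

The proofs rest on five calculations. The first is used in both directions, the second gives the lower bound, and the other three analyze Algorithm 1.

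Call $T\subseteq\mathbb R$ *coarse* if it is a union of at most $\delta+2$ disjoint intervals, rays allowed, each of length $\Omega(1/\rho)$. Every gap $R$ is coarse.

**Calculation 4.3 (Moving a projection).** *Let $T$ be coarse and put $A=\rho\gamma(T)+n^{-2}$. For unit vectors $w,w'$,*

$$\gamma(T_w\,\triangle\,T_{w'})\lesssim\|w-w'\|\,A.$$

*For $h\le1/\rho$, the reals within $3h$ of an endpoint of $T$ have Gaussian measure $O(hA)$.*

*Proof.* To each endpoint $e$ with $|e|\le3\kappa$, attach an adjacent subinterval of $T$ of length $\Theta(1/\rho)$, keeping these subintervals disjoint. Since $\rho\ge\kappa$, the density $\phi$ changes by a bounded factor within distance $O(1/\rho)$ of $e$. Near the other endpoints, $\phi\lesssim n^{-4}$. This gives $\sum_e\phi(e)\lesssim A$ and the second claim.

If $w,w'$ make an angle $a$, the classical formula for bivariate normal probabilities gives

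$$\Pr\{\langle w,z\rangle\le e<\langle w',z\rangle\}=\frac1{2\pi}\int_0^a\exp\Big(-\frac{e^2}{1+\cos u}\Big)du\le a\,\phi(e).$$

Sum over the endpoints and over both orders of $w,w'$. □

**Calculation 4.4 (Counting partitions).** *There is a deterministic family of $e^{(1+o(1))d\Lambda}$ subsets of $\mathbb R^d$ such that, with high probability, the set rejected by any partition for $X$ agrees with a member of the family on all but $o(d\Lambda)$ points of $X\cup Y$.*

*Proof.* Three facts hold with high probability.

- All data points have norm below $n-1$.
- By the $\varepsilon$-net theorem [6], every halfspace of measure at least $Cd\ln n/n$ contains a key, for an absolute constant $C$. This threshold is $n^{-\Omega(1)}$, so the keys span a length $\Omega(\kappa)$ in every direction. Every bin therefore has width $\Omega(\kappa/\delta)$, which is $\Omega(1/\rho)$.
- For every unit $v$, fewer than $d$ data points satisfy $|\langle v,z\rangle|\ge4\kappa$. Indeed, a $d\times d$ Gaussian matrix has norm above $(2+2\kappa)\sqrt d$ with probability at most $n^{-2d}$, and there are at most $N^d$ sets of $d$ points.

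Put $h=\rho^{-2}$. Let $\mathcal T$ consist of the coarse open sets with endpoints in $h\mathbb Z\cap[-n,n]$. Then $|\mathcal T|=n^{O(\delta)}=e^{o(d)}$.

Take nets $\mathcal N_1$ and $\mathcal N_2$ of the unit sphere with meshes $h/(4\kappa)$ and $1/(\rho\Lambda)$. We can have $|\mathcal N_1|=e^{O(d\Lambda)}$ and $|\mathcal N_2|\le(3\rho\Lambda)^d$. The family is $\{U_{v'}:U\in\mathcal T,\ v'\in\mathcal N_2\}$.

For $v\in\mathcal N_1$, let $v'$ be a nearest point of $\mathcal N_2$. Let $E(U,v)$ be the union of $U_v\triangle U_{v'}$ and the set of $z$ for which $\langle v,z\rangle$ is within $3h$ of an endpoint of $U$. For a large constant $C'$, the following hold for all $e^{O(d\Lambda)}$ pairs $(U,v)$, with high probability.

(a) If $\gamma(U)>C'd\Lambda/n$, then $U_v$ contains at least $d$ keys. By the Chernoff bound, one pair fails with probability at most $e^{-C'd\Lambda/8}$.

(b) If $\gamma(U)\le C'd\Lambda/n$, then $E(U,v)$ contains at most $b=d\Lambda/\sqrt{\ln\Lambda}$ data points. By Calculation 4.3 its measure is $O(d/n)$. So one pair fails with probability at most $(O(d)/b)^b=\exp(-\Omega(d\Lambda\sqrt{\ln\Lambda}))$.

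Now let a partition reject $T_w$. Add $\{u:|u|\ge n-1\}$ to $T$, which affects no data point. Move each endpoint into $T$ by between $h$ and $2h$ to obtain $U\in\mathcal T$. Let $v\in\mathcal N_1$ be nearest to $w$.

With fewer than $d$ exceptions, data points satisfy $|\langle w-v,z\rangle|<h$. For these points, $z\in U_v$ implies $z\in T_w$, and $z\in T_w\setminus U_v$ implies $z\in E(U,v)$. Since $T_w$ contains no key, (a) forces $\gamma(U)\le C'd\Lambda/n$. By (b), $T_w$ and $U_{v'}$ differ on at most $d+b=o(d\Lambda)$ data points. □

For the upper bound, call unit vectors $w,w'$ *near* if $\|w-w'\|\le\rho^{\eta-1}$, and *far* otherwise. For any $w$ and uniform $w'$, the usual bound on the area of a cap gives

$$\Pr\{\text{near}\}\le\rho^{-(1-\eta)(d-1)}. \tag{4}$$

**Calculation 4.5 (Far pairs).** *Fix a round and drop its index. For any measurable $r$ with $0\le r\le B$, put*

$$K_r(w,w')=\int r(z)\,\psi(w,z)\,\psi(w',z)\,d\mu(z).$$

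*For independent uniform $w,w'$, we have $\mathbb E[e^{NK_r};\ \mathrm{far}]\le1+O(n^{-4})$.*

*Proof.* Write $q=\langle w,w'\rangle$ and $Q=B\Lambda$. By (2), $NBp\lesssim dQ$. If $\delta\le\kappa^2$ then $Q\le\kappa^9$. Otherwise the round is not late, and $Q\le2\Lambda^3$. In both cases $Q\le\rho^9$ and $Q^2\le d$.

*Step 1: far gaps barely overlap.* Let $G=\langle w,z\rangle$ and $G'=\langle w',z\rangle$ with $z\sim\gamma$. Given $G$, the variable $G'$ is normal with mean $qG$ and variance $1-q^2$.

If $\delta\le\kappa^2$, a far pair satisfies

$$\Pr\{G,G'\in R\}\le2\Pr\{G'\ge G\ge\tau\}\le2\Phi(-\tau)\,\Phi(-\tau\|w-w'\|/2)\le p\,e^{-\Omega(\kappa^{2\eta})}.$$

If $\delta>\kappa^2$, then $R$ has length $O(1/\rho)$. For $q\ge0$ we have $1-q^2\ge\|w-w'\|^2/2$, so $\Pr\{G'\in R\mid G\}\lesssim\rho^{-\eta}$. For $q<0$ and $G\in R$, this conditional probability is at most $\Phi(-\tau)=n^{-\Omega(1)}$.

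The correction in $\psi$ adds $O(p^2\kappa^{2D})$, and $\mu\le2\gamma$. So in both cases there is a number $\omega$ such that

$$\int|\psi(w,z)\psi(w',z)|\,d\mu\le\omega p\ \text{ for far pairs},\qquad Q^2\omega\to0. \tag{5}$$

For all pairs, the same integral is $O(p)$.

*Step 2: the unweighted kernel is small.* On each sphere $\|z\|=\text{const}$, condition (3) says that $\psi(w,\cdot)$ has no spherical harmonics of degree below $D$. By the Funk–Hecke formula [19],

$$K_1(w,w')=\sum_{l\ge D}a_lP_l(q),\qquad a_l\ge0,\qquad\sum_la_l\lesssim p,$$

where $P_l$ is the Gegenbauer polynomial normalized by $P_l(1)=1$. Laplace's formula [19] states that $P_l(q)=\mathbb E\,(q+i\sqrt{1-q^2}\,V)^l$, where $V$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most one. So for $l\ge D$,

$$|P_l(q)|\le\mathbb E\,(q^2+V^2)^{D/2}\lesssim(q^2+1/d)^{D/2}.$$

Put $y=NBK_1$. For far pairs, this bound and (5) give

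$$|y|\lesssim dQ\min\{(q^2+1/d)^{D/2},\ \omega\}\le Q\sqrt\omega\,(dq^2+1)=o(dq^2+1).$$

Now use $\cosh y-1\le y^2e^{|y|}$ and $\Pr\{|q|>u\}\le2e^{-du^2/2}$ to get

$$\mathbb E[\cosh y-1;\ \text{far}]\lesssim Q^2d^{2-D}\,\mathbb E\big[(dq^2+1)^De^{(dq^2+1)/8}\big]\lesssim n^{-4}. \tag{6}$$

*Step 3: the weights cannot increase any moment.* Put $x=NK_r$. For every $j\ge1$,

$$\mathbb E\,x^j=N^j\int\prod_{i=1}^jr(z_i)\,\Big(\mathbb E_w\prod_{i=1}^j\psi(w,z_i)\Big)^2d\mu^{\otimes j}\le\mathbb E\,y^j.$$

Also $\mathbb Ex=0$ by (3). For far pairs $|x|=o(d)$ by (5), so the terms of $\cosh x$ of degree above $d/20$ sum to $e^{-\Omega(d)}$. Since $e^x\le1+x+2(\cosh x-1)$,

$$\mathbb E[e^x;\ \text{far}]\le1-\mathbb E[x;\ \text{near}]+2\sum_{\substack{2\le j\le d/20\\ j\text{ even}}}\frac{\mathbb E\,y^j}{j!}+e^{-\Omega(d)}.$$

Far pairs contribute $O(n^{-4})$ to the sum, by (6). For all pairs $|x|,|y|\lesssim dQ$, and therefore

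$$\sum_{j\le d/20}|y|^j/j!\le(O(Q))^{d/20}\le\rho^{d/2}.$$

By (4), all contributions of near pairs are $e^{-\Omega(d)}$. □

Define the *planted law* $\mathcal P_t$ as follows. Draw $w_1,\dots,w_t$ uniformly and $z_1,\dots,z_N$ from $\mu$, all independently. Compute $\pi_t$ by step 3 of Algorithm 1. Then make each $z_i$ a key independently with probability $\pi_t(z_i)$.

Let $S_t$ be the complement of $\bigcup_{j\le t}R^{(j)}_{w_j}$. The function $\pi_t$ vanishes outside $S_t$, so under $\mathcal P_t$ every key lies in $S_t$.

**Calculation 4.6 (The planted law follows the schedule).** *For independent uniform $w_1,w_2,\dots$, each of the following fails with probability $\exp(-d^{\Omega(1)})$.*

(a) *$|\mu(S_t)-\theta_t|\le d^{-c/4}$ in every round.*

(b) *For a given $z$ in the shell, the minimum in step 3 equals its first argument in every round.*

*Proof.* A uniform $w_j$ puts $z$ in the $j$th gap with probability $p_j(z)=(1+O(d^{-1/3}))p_j$. By (2), $\mathbb E\,\mu(S_t)=\theta_t+O(d^{-1/3})$ and $\sum_jp_j^2\lesssim d^{-c}\ln d$. Changing $w_j$ changes $\mu(S_t)$ by at most $2p_j$. McDiarmid's inequality and a union bound over the rounds give (a).

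For (b), consider the product $\alpha\prod_{j\le t}(1-\psi_j(w_j,z))$. It is zero unless $z\in S_t$. Given $z\in S_t$, its factors are independent and lie within $O(p_j\kappa^D)$ of one. By (3), their means are $1/(1-p_j(z))$. Hoeffding's inequality for their logarithms shows that the product is $\beta_t(1+O(d^{-c/3}))$, except with probability $\exp(-d^{\Omega(1)})$. This is below $\beta_t+d^{-c/4}$. Take a union bound over the rounds. □

**Calculation 4.7 (One round).** *If round $t$ of Algorithm 1 is applied to a sample from $\mathcal P_{t-1}$, the result is within total variation distance $O(n^{-2})$ of $\mathcal P_t$.*

*Proof.* By Calculation 4.6(a), we may fix $w_1,\dots,w_{t-1}$ with $\mu(S_{t-1})\le\theta_{t-1}+d^{-c/4}$. Let $\mathcal P'$ be the law in which $w=w_t$ is uniform, the points are independent of it, and the labels have probabilities $\pi_{t-1}(1-\psi_t(w,\cdot))$. By Calculation 4.6(b), on average over the earlier vectors $\mathcal P'$ differs from $\mathcal P_t$ by $\exp(-d^{\Omega(1)})$. It suffices to compare the algorithm with $\mathcal P'$.

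Let $v_1,\dots,v_{s'}$ be the candidates, where $s'=\lfloor e^M\rfloor$, and put $Z=\frac1{s'}\sum_lL(v_l)$. The algorithm selects index $l$ with probability $L(v_l)/(s'Z)$. Replace this weight by $L(v_l)/s'$. Because $L$ is a likelihood ratio, the result is a probability law under which the data and the selected vector follow $\mathcal P'$. The distance we need is therefore at most $\mathbb E|Z-1|$.

*Truncation.* Let $\tilde L=L\cdot\mathbf 1\{L\le e^{(1-2\eta)M}\}$, and define $\tilde Z$ from $\tilde L$. We claim that

$$\mathbb E(Z-\tilde Z)=\mathcal P'\{L(w)>e^{(1-2\eta)M}\}\le n^{-4}. \tag{7}$$

The function $w\mapsto\mu(S_{t-1}\cap R_w)$ has mean at most $(1+o(1))\theta_{t-1}p_t$. By Calculation 4.3 it is $O(\rho p_t)$-Lipschitz, and $\rho\lesssim d^{1/4}$. By concentration on the sphere, it is at most $(1+o(1))\theta_{t-1}p_t$ except with probability $\exp(-d^{\Omega(1)})$.

Each data point in $S_{t-1}\cap R_w$ adds at most $(1+o(1))\ln\frac1{1-\beta_{t-1}}$ to $\ln L$, and the other points of $R_w$ add nothing. By (1) and the Chernoff bound, the total from $R_w$ exceeds $(1-\frac52\eta)M$ with probability $\exp(-\Omega(M/\ln\kappa))$.

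Given $w$ and the points, the product of the remaining factors of $L$ has $\mathcal P'$-expectation

$$\prod_{z_i\notin R_w}\big(1+r(z_i)\psi_t(w,z_i)^2\big)\le\exp\big(O(NBp_t^2\kappa^{2D})\big)=e^{o(M)}.$$

By Markov's inequality it exceeds $e^{\eta M/2}$ with probability $e^{-\Omega(M)}$. Since $M\ge\ln^2n$, this proves (7).

*Second moment.* Averaging over the label of one point, and then over its position, gives

$$\mathbb E[L(w)L(w')\mid w,w']=(1+K_r(w,w'))^N\le e^{NK_r(w,w')}.$$

Split $\mathbb E\tilde Z^2$ into equal indices, near pairs and far pairs. For the first two use $\tilde L\le e^{(1-2\eta)M}$ and $\mathbb E[L(w)\mid w]=1$. By (4), $M\le d\Lambda$ and Calculation 4.5,

$$\mathbb E\tilde Z^2\le e^{(1-2\eta)M}\Big(\frac1{s'}+\rho^{-(1-\eta)(d-1)}\Big)+1+O(n^{-4})=1+O(n^{-4}).$$

By (7), $\mathbb E\tilde Z\ge1-n^{-4}$. Hence $\mathbb E(\tilde Z-1)^2\lesssim n^{-4}$, and $\mathbb E|Z-1|\lesssim n^{-2}$. □

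**Proof of Theorem 4.1.**

*Lower bound in (2).* Given the unlabelled set $X\cup Y$, the key set is a uniform $n$-subset of it. A fixed set of at most $n+\varepsilon|Y|$ data points contains $X$ with probability at most

$$\binom{\lfloor n+\varepsilon|Y|\rfloor}{n}\Big/\binom Nn=e^{-NJ(\theta)+o(N)}. \tag{8}$$

Let $k\le(1-\eta)NJ(\theta)/(d\Lambda)$. By Calculation 4.4, with high probability the data accepted by any PHBF with $k$ partitions is within $o(N)$ points of one of $e^{(1+o(1))kd\Lambda}$ sets. It therefore belongs to a list of $e^{(1-\eta)NJ(\theta)+o(N)}$ sets that does not depend on the labels. By (8) and a union bound, with high probability no sufficiently small set on the list contains $X$.

For finite $s$, there are at most $(e(s+1))^k$ multisets of $k$ sampled vectors. Each vector yields at most $(N+1)^{2\delta}$ accepted subsets of the data. By (A), this gives a list of $e^{(1+o(1))k\ln s}$ sets. The same argument excludes $k\le(1-\eta)NJ(\theta)/\ln s$.

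*The output of Algorithm 1.* Each round is a Markov kernel, so the errors in Calculation 4.7 add. After the last round $k$, the joint law of the vectors, points and labels is within $O(1/n)$ of $\mathcal P_k$.

Under $\mathcal P_k$ all keys lie in $S_k$. With high probability all $Nk$ projections lie in $[-4\kappa,4\kappa]$. So the partitions form a PHBF whose accepted set is contained in $S_k$. Apply Calculation 4.6(a), and binomial concentration for the number of points in $S_k$ and the number of keys. With high probability the filter accepts

$$\text{measure at most }\theta_k+o(1),\quad\text{and at most }N\big(\theta_k-\alpha+O(d^{-c/4})\big)\text{ non-keys}. \tag{9}$$

To count the rounds, rewrite (1) as

$$(1-3\eta)M=N(\theta_{t-1}-\theta_t)\ln\frac{\theta_{t-1}}{\theta_{t-1}-\alpha}\le N\int_{\theta_t}^{\theta_{t-1}}\ln\frac u{u-\alpha}\,du.$$

Since $\theta_k=\theta+o(1)$, the number of rounds that are not late is at most

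$$\frac{N(J(\theta)+o(1))}{(1-3\eta)M}. \tag{10}$$

Late rounds occur only when $\theta=\alpha$ and $s=\infty$. They integrate over a subset of $[\alpha,\alpha+\Lambda^{-2}]$, and each uses a value of $M$ that is at least $d$. Their number is $O(N\Lambda^{-2}\ln\Lambda/d)=o(N/(d\Lambda))$.

*Removing the last non-keys.* When $\theta=\alpha$, (9) leaves $O(N\kappa^{-8})$ non-keys. With high probability, $\|z_i\|^2\ge0.9d$ and $|\langle z_i,z_j\rangle|\lesssim\kappa\sqrt d$ for all $i\ne j$.

Split the remaining non-keys into groups of at most $c'd/\kappa^4$ points, for a small constant $c'$. For one group, let $v$ be the sum of its points with random signs. By Hoeffding's inequality and a union bound, some choice of signs makes the cross terms of $\langle v,z_i\rangle$ sum to at most $d/3$ in absolute value, for every $i$.

The slab $|\langle v,z\rangle|\le0.4d$ then contains every key and no point of the group. One such partition per group adds $O(N/(d\kappa^4))$ partitions. This is $o(N/(d\Lambda))$ because $\Lambda\le\kappa^2$.

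*Upper bound in (2).* Run the construction on $\lceil(1+\eta)N\rceil$ independently labelled points, with target

$$\theta'=\alpha+\frac{\varepsilon(1-\alpha)}{1+2\eta}.$$

With high probability there are at least $n$ keys and $|Y|$ non-keys, and we take the first of each kind as $X$ and $Y$. Dropping the other keys only clears bits. By (9), followed by the last step when $\varepsilon=0$, at most $\varepsilon|Y|$ non-keys are accepted. Let $\eta\to0$ in (10) and use the continuity of $J$.

*Part (1).* As $\alpha\to0$, we have $J(\theta)/\alpha\to\ln(1/\theta)$, uniformly for $\theta$ in compact subsets of $(0,1)$.

For the upper bound, take $\alpha$ small and run the construction on $\lceil(1+\eta)n/\alpha\rceil$ points, with $\theta$ slightly below $\varepsilon$. The first $n$ keys serve as $X$, and the other points are auxiliary. Apply (9) and (10).

For the lower bound, suppose a PHBF for $X$ accepts measure at most $\varepsilon$. Draw an independent $Y$ with $\alpha$ small. For any fixed $\varepsilon'>\varepsilon$, the filter accepts at most $\varepsilon'|Y|$ points of $Y$ with high probability. Apply the lower bound in (2), and let $\alpha\to0$ and $\varepsilon'\to\varepsilon$. □

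**Proof of Corollary 4.2.** Take $\delta=1$ and $s=\infty$, so that $M=(\frac12+o(1))\,d\ln\ln n$. A halfspace containing $X$ contains a slab containing $X$, which gives the lower bounds.

For the upper bounds, replace the bin $[-4\kappa,\tau)$ of each round by the ray $(-\infty,\tau)$. The intersection still contains $X$ and lies in $S_k$. Each slab of the last step costs two halfspaces, and there are $o(N/M)$ such slabs. □

### 4.1 Practical Considerations

Theorem 4.1 is asymptotic, and its error terms vanish slowly. It shows how the parameters scale on patternless Gaussian data, and it should not be used as a numerical prediction.

**Bins.** For $\delta\le(\ln n)^{1+o(1)}$, the optimal $k$ is asymptotically the same as for a single bin. This covers every constant choice, including the $\delta=32$ of [4].

**Sampling.** Under (A), a vector stores $\ln s$ nats until $\ln s$ reaches $d\Lambda$. Further sampling gains nothing to first order. The counting bound for sampled vectors does not need the last condition in (A), and it gives $k=\Omega(n/(\ln s+\delta\ln n))$ for every $s$. With constant $\delta$ and the choice $s=\Theta(d\ln d)$ of [4], this is $\Omega(n/\ln n)$ hash functions.

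**Space.** Suppose the sampled vectors are free shared randomness and $\varepsilon>0$. Each round is described by one index and $\delta=o(M)$ bits, since the bins follow a fixed schedule. The filter in Theorem 4.1(1) then takes $(1+o(1))\,n\log_2(1/\varepsilon)$ bits, which matches the counting bound [7].

**Time.** Evaluating all the projections takes $kd=\Omega(n/\Lambda)$ multiplications. With constant $\delta$ this is $\Omega(n/\ln\ln n)$ per accepted query, however the vectors are chosen. Algorithm 1 examines $\lfloor e^M\rfloor$ candidates per round, which is superpolynomial under (A).

## 5 CONCLUSIONS

A PHBF can filter data that has no pattern by storing the keys in its choice of vectors. For Gaussian data in the range (A), each hash function stores $(1+o(1))\min\{\ln s,\ d\ln(\kappa+\delta/\kappa)\}$ nats. The same rate governs the true FPR and the FPR on a given set of non-keys. With unrestricted vectors it also governs exact separation, and the one-bin case gives the capacity of an intersection of halfspaces.

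We have not treated fixed $d$ or bounded $n/d$. We also leave open whether a polynomial-time rule can store an unbounded number of nats per coordinate when $\delta$ is constant.

## REFERENCES

[1] D. Achlioptas and A. Coja-Oghlan. 2008. Algorithmic barriers from phase transitions. In *FOCS*.

[2] D. Achlioptas and Y. Peres. 2004. The threshold for random $k$-SAT is $2^k\log2-O(k)$. *J. Amer. Math. Soc.* 17.

[3] E. B. Baum. 1988. On the capabilities of multilayer perceptrons. *J. Complexity* 4.

[4] A. Bhattacharya, C. Gudesa, A. Bagchi, and S. Bedathur. 2022. New wine in an old bottle: Data-aware hash functions for Bloom filters. *PVLDB* 15(9), 1924–1936.

[5] D. D. Biton, S. Hahiashvili, N. Keren, G. Einziger, and R. Friedman. 2026. CapCover filter: Semantic approximate membership queries over embeddings. arXiv:2611.20132.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. 1989. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.

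[7] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. 1978. Exact and approximate membership testers. In *STOC*.

[8] T. M. Cover. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* 14.

[9] M. Csikós, N. H. Mustafa, and A. Kupavskii. 2019. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR* 20.

[10] P. Cuff. 2013. Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59.

[11] A. De, S. Nadimpalli, and R. A. Servedio. 2023. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.

[12] I. Diakonikolas, D. M. Kane, and A. Stewart. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

[13] A. Guo and J. Li. 2026. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. arXiv:2602.00906.

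[14] R. Eldan. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

[15] T. Kraska, A. Beutel, E. H. Chi, J. Dean, and N. Polyzotis. 2018. The case for learned index structures. In *SIGMOD*.

[16] M. Mitzenmacher. 2018. A model for learned Bloom filters and optimizing by sandwiching. In *NeurIPS*.

[17] R. Monasson and R. Zecchina. 1995. Weight space structure and internal representations: A direct approach to learning and generalization in multilayer neural networks. *Phys. Rev. Lett.* 75.

[18] A. Montanari, Y. Zhong, and K. Zhou. 2024. Tractability from overparametrization: The example of the negative perceptron. *Probab. Theory Related Fields* 188.

[19] C. Müller. 1966. *Spherical Harmonics*. Lecture Notes in Mathematics 17, Springer.
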